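# Monotone PushPush is NP-complete, with Nearly Tight Time Bounds under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that PushPush is NP-complete in 2D for a *monotone* robot, one that may step up, down and right but never left. In PushPush a robot tries to reach a goal among unit blocks. It pushes one block at a time, and a pushed block slides until it meets an obstacle. It is NP-hard even to distinguish puzzles with a monotone solution from puzzles with no solution at all. We also solve the monotone problem on boards of area $N$ in time $2^{O(N^{1/3}\log^{2/3}N)}$, and show that time $2^{o(N^{1/3})}$ would refute the Exponential Time Hypothesis (ETH).

## 1 Introduction

How weak can a block-pushing robot be made before planning its path becomes easy? Demaine, Demaine and O'Rourke [DDO00a] studied PushPush with this question in mind, since a robot that cannot stop the blocks it pushes has little control over them. They proved the puzzle NP-hard in 2D, extending a result in 3D [OS99]. Their example of a tractable puzzle was the monotone-path problem of Dhagat and O'Rourke [DO92], in which blocks do not slide.

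Later work went in two directions. One raised the degree of hardness. PushPush is PSPACE-complete [DHH04]. So is Push-1, in which a pushed block moves a single square [DL25, MIT25]; it was first proved NP-hard in [DDO00b]. The other direction restricted the robot's path. Demaine and Hoffmann [DH01, DDHO03] proved both puzzles NP-complete when the robot may not revisit a square. That is the closest earlier result to ours.

Here we show that for PushPush even monotonicity does not bring tractability. Both the sliding and the third direction are needed: monotone Push-1 is in P, and so is PushPush with two directions of motion. For a monotone robot, then, sliding is the source of the difficulty. It lets the robot obstruct a part of the board that it will reach only much later.

We also determine, nearly, how hard the monotone problem is. On a board with $h$ rows and $w$ columns we solve it in time
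$$\min\{2^h,\ (hw)^{O(\sqrt w)}\}\cdot (hw)^{O(1)}.$$
Under ETH, no algorithm runs in time $2^{o(\min\{h,\sqrt w\})}(hw)^{O(1)}$. So, assuming ETH and ignoring logarithmic factors, the best exponent in terms of the area is its cube root.

## 2 Problem Classification

A board is given as an array of $N=hw$ cells $(x,y)$, with $1\le x\le w$ and $1\le y\le h$, inside a rigid frame. Some cells hold blocks. In the classification of [DDO00a], with one characteristic added, our puzzle is the following.

1. The robot pushes but cannot pull.
2. Blocks are unit squares.
3. No block is fixed to the board.
4. Only one block can be pushed at a time.
5. The robot must travel from a free cell $s$ to a cell $t$.
6. A pushed block slides until it meets another block or the frame.
7. The board is two-dimensional.
8. The robot never steps left.

A push is a step of the robot. The robot may step onto an occupied cell exactly when the next cell in that direction is free, and the block then slides away. We call the problem *Monotone PushPush*. Dropping (8) gives PushPush.

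Sections 3–5 prove the lower bounds, and Sections 6–7 give the algorithms.

## 3 Elementary Gadgets

The construction has two kinds of corridors. *Tracks* carry the robot, and horizontal *wires* carry sliding blocks. No corridor crosses another.

### 3.1 Diagrams

A *diagram* has levels $1,\dots,\Lambda$, numbered upward, and is read from left to right. At each moment a level is vacant or carries one *strand*, which is a track or a wire. Two strands are *neighbors* if no strand lies between them. A vacant level is *within reach* of a track if no strand lies between it and the track.

A diagram begins and ends with a single track and no wire. In between come $E$ events of the following kinds.

- **Shift.** A track moves along a vertical link to a vacant level within its reach.
- **Split.** As a shift, but the track also continues on its old level.
- **Merge.** A track ends by joining a neighboring track along a vertical link.
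- **Trigger.** As a shift, but a wire begins on the level that the track leaves.
- **Door.** A wire ends, and its door is placed on a neighboring track.

Direct the tracks from left to right, and each link away from the track that it leaves. A *route* is a directed path from the beginning of the diagram to its end. It is *legal* if it does not contain both the trigger and the door of any wire. Finding a legal route is thus an instance of the path problem with forbidden pairs [GMO76].

A diagram is *guarded* if every directed path from a split to a merge contains a trigger or a door.

We draw a diagram on a board with $h=6\Lambda+5$ and $w=6E+8$. Level $\ell$ is row $6\ell$, and the $e$th event takes place in column $6e$. Strands and links are corridors of width one. The first track starts at $s$ in column $3$, and the last ends at $t$ in column $6E+6$. Triggers and doors are drawn as in Fig. 1.

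```
          #######     ###########
row y     ...K...     ...p#######
row y-1   ###.###     ###B...####
          ###.###     ###.##.####
          ###.###     ###.##.####
          ###.###     ###.##.####
          ###.###     ###.##.####
row y-6   ###....     ....##.....
          #######     ###########
            (a)           (b)
```
*Figure 1: (a) A trigger with key K. (b) Its door, with bolt B and empty pocket p. The wire runs along row y from K to p. Walls are marked #.*

At a trigger, a block called the *key* sits on the junction, and the wire starts immediately to its right.

At a door in column $x$, let the wire be in row $y$ and the track in row $y'<y$. The last cell $(x,y)$ of the wire is its *pocket*. The track omits $(x+1,y')$ and $(x+2,y')$, and instead makes the detour
$$(x,y')\to(x,y-1)\to(x+3,y-1)\to(x+3,y').$$
A block called the *bolt* sits on $(x,y-1)$. If $y'>y$, reflect this description vertically.

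Every cell outside the corridors holds a block and is called a *wall*. Vertical corridors in different columns are at least three columns apart, and they pass only over vacant levels. So corridors touch only where the diagram says they do.

**Lemma 1.** *No wall block ever moves, even if the robot may step left.*

**Proof:** Corridor cells of one column that are separated by wall are at least five rows apart, and the top five and bottom five rows are wall. So every wall cell has a wall cell directly above or below it.

Vertical corridors, and the endpoints of horizontal ones, lie in columns divisible by $3$. Hence columns $3i+1$ and $3i+2$ are identical, and a wall cell in column $3i$ has a wall cell to its right.

It follows that every wall cell lies in a $2\times2$ square of wall cells. As observed in [OS99, DDO00a], no block of such a square can be the first of the four to move. □

### 3.2 Trigger-and-Door Gadget

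A trigger and its door are two One-Way gadgets of [DDO00a] that compete for one storage cell. They serve the purpose of the H-gadget of [DDO00b], but may be arbitrarily far apart.

**Lemma 2.** *The following hold even if the robot may step left.*

1. *The robot never stands on a pocket.*
2. *The robot's first entry to the initial cell of a key or bolt is from the incoming track.*
3. *A key on its initial cell can always be pushed from the incoming track. A bolt on its initial cell can be so pushed if its key has not moved. If the key moves first, the bolt never moves.*

**Proof:** On its initial cell, a key has a wall above or below it, so it can be pushed only horizontally. A bolt has a wall on its left, so it can be pushed only vertically.

These two blocks seal the wire. The first of them to move is therefore pushed from its incoming track, and it comes to rest in the pocket. The pocket has walls on two perpendicular sides, so that block never moves again.

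If the key moved first, the bolt has immovable blocks on two perpendicular sides and is stuck. If the bolt moved first, the wire remains sealed until the key is pushed from its incoming track. The key then slides to the cell beside the pocket and stays there. In particular, no block ever leaves its own gadget. □

**Lemma 3.** *If a diagram has a legal route, its board has a monotone solution that visits no cell twice. If a diagram is guarded and its board has any PushPush solution, then the diagram has a legal route.*

**Proof:** A route never moves left or repeats a cell. By Lemma 2(3), the robot can follow a legal one.

Conversely, take any solution. Let the *parent* of a visited cell other than $s$ be the cell from which the robot first entered it. Following parents from $t$ yields a simple path $Q$ from $s$ to $t$, along which the times of first visit increase. By Lemma 2(1) every wire is a dead end, so $Q$ uses only tracks.

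Suppose that $Q$ has a step against the direction of the tracks. Take a maximal stretch of such steps, say from $u$ to $v$. The first and last steps of $Q$ are forward, so the stretch is preceded and followed by forward steps. Since $Q$ is simple, $u$ has two incoming tracks and $v$ has two outgoing tracks. Thus $u$ is a merge and $v$ is a split.

Because the diagram is guarded, the stretch contains the initial cell of a key or bolt. The path $Q$ enters that cell from its outgoing track, contrary to Lemma 2(2). So $Q$ is a route.

If $Q$ contained the trigger and the door of one wire, it would meet the trigger first, since the door is farther right. The key would then have moved before the bolt, contrary to Lemma 2(3). □

### 3.3 Monotone XOR Crossover

An XOR crossover [DDO00a] lets two tracks cross when only one of them is used. We build a monotone one from six events, shown in Fig. 2.

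Start with tracks on the outer two of four consecutive levels, the inner two being vacant. Use two triggers to move the tracks to the inner levels. Merge the tracks and split them again. Finally, put the door of the upper wire on the upper track, and the door of the lower wire on the lower track.

```
level 4   ---K===================p
             |                   :
level 3      +-------+     +-----D---------
                     |     |
level 2          +---+-----+---------D-----
                 |                   :
level 1   -------K===================p
```
*Figure 2: The crossover, schematically. Double lines are wires, and D marks a door.*

**Lemma 4.** *The legal passages through the crossover are exactly from the upper entrance to the lower exit, and from the lower entrance to the upper exit.*

**Proof:** There are four directed passages. The two that leave on the side where they entered contain the trigger and door of the same wire. The other two do not. □

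## 4 Stage Component

Let $\varphi$ be a 3-CNF formula with variables $z_1,\dots,z_n$ and clauses $C_1,\dots,C_m$, where $n,m\ge2$. The robot will make $m$ *sweeps*, alternately up and down the board, checking one clause in each. Wires carry the truth assignment from each sweep to the next.

### 4.1 States and Conflicts

Sweep $j$ has one *stage* $(i,j)$ for each variable $z_i$. Its stages come in order of increasing $i$ if $j$ is odd, and of decreasing $i$ if $j$ is even.

A *state* of stage $(i,j)$ is a pair $(v,f)\in\{0,1\}^2$. Here $v$ is the value of $z_i$, and the flag $f=1$ claims that the sweep has by now satisfied $C_j$. We delete some states:

- In the first stage $(i,j)$ of a sweep, delete $(v,1)$ unless $z_i=v$ satisfies $C_j$.
- In the last stage of a sweep, delete both states with $f=0$.

There are two kinds of *conflicts*.

- A *value conflict* joins a state of $(i,j)$ to a state of $(i,j+1)$ with the opposite value.
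- A *flag conflict* joins a state with flag $0$ to the state $(v,1)$ of the next stage $(i,j)$ of the same sweep, whenever $z_i=v$ does not satisfy $C_j$.

Two stages share at most eight value conflicts and at most four flag conflicts. Every stage has states of both values, so every state takes part in some conflict.

**Lemma 5.** *The formula $\varphi$ is satisfiable if and only if one state can be chosen from each stage with no two in conflict.*

**Proof:** Given a satisfying assignment, choose its values and set all flags truthfully.

Conversely, take a choice without conflicts. It gives each variable the same value in all sweeps. Sweep $j$ ends with flag $1$, so it has a first stage with flag $1$. By the deletion rule or by the flag conflicts, the value chosen at that stage satisfies $C_j$. □

### 4.2 Layout of a Stage

Take $\Lambda=8n+10$. Each conflict gets one wire, and these wires are kept in two stacks. The lower stack fills consecutive levels upward from level $1$. The upper stack fills consecutive levels downward from level $\Lambda$. The top of each stack is its innermost wire.

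We will see that the stacks never hold more than $8n+4$ wires in total. So at least six levels lie between them. These levels carry at most four tracks, each labeled by a state.

The tracks can be moved to any of these levels, preserving their order, by at most eight shifts. First pack them against the lower stack, beginning with the lowest. Then raise them to their destinations, beginning with the highest. Hence each of the following takes $O(1)$ events.

- *Exchange two neighboring labels.* Leave two vacant levels between their tracks and insert a crossover.
- *Open a wire for a given state on a given stack.* By exchanges, bring the state to the track nearest that stack. Put this track on the first level beyond the stack, leave the next level vacant, and insert a trigger.
- *Close the top wire of a stack at a given state.* Bring the state to the track nearest that stack and insert a door.

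In odd sweeps the upper stack is the *input* stack and the lower is the *output* stack. In even sweeps the roles are reversed. A stage consists of these steps.

1. Split the single incoming track into one track per state.
2. Close the wires of the flag conflicts with the preceding stage. They are on top of the output stack.
3. Close the wires of the value conflicts with the preceding sweep. They are on top of the input stack.
4. Open wires on the output stack for the value conflicts with the next sweep.
5. Open wires on the output stack for the flag conflicts with the next stage.
6. Merge the tracks into one.

The wire of a conflict is opened at its earlier state and closed at its later state.

**Lemma 6.** *The wires are where steps 2 and 3 require, and the stacks never hold more than $8n+4$ wires.*

**Proof:** The flag wires opened in step 5 are closed by the next stack operations, in step 2 of the following stage.

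A sweep empties its input stack and leaves on its output stack the value wires, grouped by variable in the order visited. The next sweep takes this as its input stack and visits the variables in reverse order. So each group is on top when it is needed.

A stage closes its old wires before it opens new ones. Thus at any moment there are at most eight value wires per variable, and at most four flag wires. □

## 5 Complete SAT Reduction

Join the $nm$ stages in order. The board of the resulting diagram is computable in polynomial time and has
$$h=48n+65,\qquad w=O(nm). \tag{1}$$

**Theorem 1.** *It is NP-hard to distinguish 2D PushPush puzzles that have a monotone solution visiting no cell twice from puzzles that have no solution at all.*

**Proof:** We first check that the diagram is guarded. Consider a directed path from a split to a merge. If it starts in, ends in or passes through a crossover, it contains a trigger or door of that crossover. Otherwise it follows the track of one state through steps 2–5 of a stage. That state takes part in a conflict, so the path again contains a trigger or door.

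By Lemma 4, a legal route selects one state in step 1 of each stage and stays with its label until step 6. Any selection of states gives exactly one route that stays with its labels. This route is legal precisely when no two selected states conflict.

By Lemma 5, the diagram therefore has a legal route if and only if $\varphi$ is satisfiable. Lemma 3 completes the proof. □

Theorem 1 implies the 2D theorem of [DDO00a] and the hardness of PushPush without revisits [DH01]. It also shows that no allowance of left steps makes the problem easy.

ETH asserts that, for some $\delta>0$, 3-SAT cannot be solved in time $O(2^{\delta n})$. Impagliazzo, Paturi and Zane [IPZ01] proved that 3-SAT then cannot be solved in time $2^{o(n+m)}$.

**Theorem 2.** *Assuming ETH, Monotone PushPush cannot be solved in time $2^{o(\min\{h,\sqrt w\})}N^{O(1)}$, nor in time $2^{o(N^{1/3})}$. On $w\times w$ boards it cannot be solved in time $2^{o(\sqrt w)}$.*

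**Proof:** Let $k=n+m$. By (1), $h=O(k)$, $w=O(k^2)$ and $N=O(k^3)$. Thickening the outer walls turns the board into an equivalent square board of side $O(k^2)$. Each of the stated running times would therefore decide $\varphi$ in time $2^{o(k)}$. □

## 6 Plans

From now on the board is arbitrary and need not consist of corridors.

Call a cell *solid* if it initially holds a block or lies outside the board, and *empty* otherwise. A *lane* is a maximal horizontal run of empty cells. Its *end* is its rightmost cell, and its *head* is the solid cell immediately to its left. These terms always refer to the initial board.

Let $s$ and $t$ lie in columns $x_0$ and $x_1$. We may assume that $x_0\le x_1$. A *plan* is a sequence of rows $y_{x_0},\dots,y_{x_1+1}$ of the board with $s=(x_0,y_{x_0})$ and $t=(x_1,y_{x_1+1})$. It tells the robot to enter column $x$ at the *entry cell* $e_x=(x,y_x)$ and then move to row $y_{x+1}$.

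The *span* $S_x$ consists of the cells of column $x$ in rows
$$y_x+1,\dots,y_{x+1}+1\quad\text{if } y_{x+1}>y_x,$$
$$y_{x+1}-1,\dots,y_x-1\quad\text{if } y_{x+1}<y_x.$$
If $y_{x+1}=y_x$, the span has no cells.

A plan *fires* a lane if the lane's head is an entry cell. A cell is *blocked* if it is solid or is the end of a fired lane. A plan is *valid* if, for every $x$:

- **(V1)** $e_x$ is not the end of a fired lane, and if $e_x$ is solid then it is the head of a lane;
- **(V2)** $S_x$ contains at most one blocked cell.

A fired lane that ends in column $x$ has its head in an earlier column. So these conditions do not depend on the plan beyond $y_{x+1}$.

**Lemma 7.** *A puzzle has a monotone solution if and only if it has a valid plan.*

**Proof:** We maintain the following description by induction. Just after the robot enters column $x$, the obstacles in columns $\ge x$ are the solid cells other than $e_x$, together with the ends of the lanes fired so far.

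Consider upward motion in column $x$. Let the second obstacle above the robot be in row $k$. That obstacle cannot move. The first one is in row $k-1$ or can be pushed there. So the highest row that the robot can reach is $k-2$. Downward motion is symmetric and independent. Thus the robot can reach row $y_{x+1}$ exactly when (V2) holds. These moves change no other column.

Now consider the step to $e_{x+1}$. There are three cases.

- It is the end of a fired lane. Then it holds a block with an undisturbed solid cell behind it, and the step is impossible.
- It is solid. Then the step is possible exactly when it is the head of a lane, since that lane cannot have been fired before. The block slides to the end of the lane.
- Otherwise it is free, and the step is possible.

This is (V1), and the description is preserved. □

Validity can be checked in polynomial time. With Theorem 1 this proves:

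**Theorem 3.** *Monotone PushPush is NP-complete in 2D.*

The same description gives three simple dynamic programs. The last two are in the spirit of [DO92] and are included to mark the boundary of Theorem 3.

**Lemma 8.** *Monotone PushPush can be solved in time $2^hN^{O(1)}$. It can be solved in polynomial time if the robot may step only right and up. Monotone Push-1 can be solved in polynomial time.*

**Proof:** Sweep the columns, recording $y_x$ and the set of rows $y$ for which $(x,y)$ lies in a fired lane. This record and $y_{x+1}$ determine (V1), (V2) and the next record. There are at most $h2^h$ records per column.

If the robot steps only right and up, each span lies above all lanes fired so far. It then suffices to record $y_x$ and whether $e_x$ lies in a fired lane.

In Push-1, just after the robot enters column $x$, the columns $\ge x$ can differ from the initial board only at $(x,y_{x-1})$, $(x,y_x)$ and $(x+1,y_x)$. This leaves $O(h^2)$ records per column. The rows reachable within a column are found as in Lemma 7. □

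## 7 Two Stacks

Our reduction stored its information in two stacks of wires. We now show that two stacks suffice on every board. This is what limits the possible lower bounds.

### 7.1 Shortest Plans

Call a valid plan *shortest* if it minimizes $\sum_x|y_{x+1}-y_x|$.

**Lemma 9.** *Suppose that a shortest valid plan fires a lane $L$ in row $y$. Let column $b$ lie strictly between the head and the end of $L$. If $y_b<y$ then $y_{b+1}<y$, and if $y_b>y$ then $y_{b+1}>y$.*

**Proof:** By symmetry, suppose that $y_b<y\le y_{b+1}$. Let the head of $L$ be in column $a$, so $y_a=y$. Replace $y_{a+1},\dots,y_b$ by $y$, so that the robot follows the block it has pushed.

The new entry cells lie in $L$ and are not its end. No new lane is fired. The spans $S_a,\dots,S_{b-1}$ now have no cells, and the new $S_b$ is contained in the old one. So the new plan is valid. It is strictly shorter, a contradiction. □

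### 7.2 The Automaton

A *two-stack automaton* is a nondeterministic finite control with two stacks and no input. Each transition changes the state, and may either push or pop one specified symbol on one stack. A run *accepts* if it leads from the initial state to the final state, with both stacks empty at the start and the finish. The *size* of the automaton is its total number of states, symbols and transitions. With bottom markers, it can inspect the top of a stack by a pop followed by a push.

**Lemma 10.** *From a puzzle one can construct, in polynomial time, a two-stack automaton of size $N^{O(1)}$ whose runs have length $O(w)$, and which has an accepting run if and only if the puzzle has a valid plan.*

**Proof:** The automaton guesses a plan column by column. Its stack symbols are lanes, and its stacks are called *upper* and *lower*. Its control stores $x$, $y_x$, $y_{x+1}$, a bounded counter and possibly one *current* lane. Initially no lane is current. In column $x$ it acts as follows.

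1. Guess $y_{x+1}$, which must be the row of $t$ if $x=x_1$. Reject if $e_x$ is the end of the current lane. If $e_x$ is solid, reject unless it is a head, and make its lane current.
2. From each stack, pop lanes as long as the top lane ends in a column $\le x$. Count the solid cells of $S_x$ and the popped lanes that end in $S_x$. Reject if the total exceeds one.
3. Reject unless row $y_{x+1}$ is strictly below the top lane of the upper stack and strictly above the top lane of the lower stack. An empty stack imposes no condition.
4. If there is a current lane and $y_{x+1}\ne y_x$, that lane ceases to be current. Push it on the upper stack if $y_{x+1}<y_x$, and on the lower stack otherwise.

After column $x_1$, the automaton empties its stacks and accepts. At most one lane is added to the stacks per column, so every run has length $O(w)$.

*An invariant.* Call a fired lane *live at $x$* if its head is in a column $<x$ and its end is in a column $\ge x$. We claim that when work on column $x$ begins:

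- (a) every live lane is current or on a stack;
- (b) the current lane, if any, contains $e_x$;
- (c) the live lanes on the upper stack lie strictly above row $y_x$, and their rows strictly increase with depth in the stack. The symmetric statement holds for the lower stack.

This is trivial at $x_0$. Step 2 removes only lanes that are not live at $x+1$. By (b), step 1 never overwrites a current lane. So (a) persists.

If a lane is still current after step 4, then $y_{x+1}=y_x$, and $e_x$ is its head or one of its cells other than the end. So (b) persists.

After step 2, the top lane of the upper stack, if any, is live at $x$. It lies above row $y_x$ by (c), and above row $y_{x+1}$ by step 3. All deeper live lanes lie higher still. A lane pushed on this stack in step 4 lies in row $y_x>y_{x+1}$. The lower stack is symmetric, so (c) persists.

*An accepted plan is valid.* A fired lane with end $e_x$ is live and lies in row $y_x$. By (a) and (c) it is current. Hence step 1 checks (V1).

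A fired lane that ends in $S_x$ is live and does not lie in row $y_x$, so it is on a stack. Suppose that step 2 leaves it on the upper stack. It is not the top lane, which ends beyond column $x$. So it lies strictly above the top lane, which lies strictly above both $y_x$ and $y_{x+1}$. Its row is then at least $\max\{y_x,y_{x+1}\}+2$, outside $S_x$. This is a contradiction, and the lower stack is symmetric. Hence step 2 counts every blocked cell of $S_x$, and (V2) holds.

*A shortest valid plan is accepted.* Steps 1 and 2 reject only on actual violations of (V1) and (V2). In step 3, column $x$ lies strictly between the head and end of each top lane. By (c) and Lemma 9, the test succeeds. □

### 7.3 Simulating the Automaton

A run of a two-stack machine forms a planar graph, and so has small separators. This idea is old; Li [Li88] used it to simulate two stacks by one tape. We prove the form that we need.

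We use the theorem of Lipton and Tarjan [LT79]: the vertices of a $k$-vertex planar graph can be partitioned into sets $A,B,C$, with no edge between $A$ and $B$, such that $|A|,|B|\le 2k/3$ and $|C|\le\sqrt{8k}$.

**Lemma 11.** *Whether a two-stack automaton of size $M$ has an accepting run of length at most $T$ can be decided in time $(MT)^{O(\sqrt T)}$.*

**Proof:** Add an idle transition at the final state, so that we may ask for length exactly $T$. We describe a run by two kinds of *tokens*.

- A *snapshot* $[\tau,q,a_1,a_2]$ says that after step $\tau$ the state is $q$, and that the top symbol of stack $i$ was pushed at step $a_i$. For an empty stack, $a_i=0$.
- A *receipt* $\langle i,a,\gamma,b\rangle$ says that step $a$ pushed $\gamma$ on stack $i$, over the symbol pushed at step $b$ (with $b=0$ if there was none).

All step numbers lie in $\{0,\dots,T\}$.

A *move* at time $\tau\in\{1,\dots,T\}$ applies a transition from $q$ to $q'$. It consumes a snapshot $[\tau-1,q,a_1,a_2]$ and produces a snapshot $[\tau,q',a_1',a_2']$, subject to these rules.

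- If it leaves stack $i$ alone, then $a_i'=a_i$.
- If it pushes $\gamma$ on stack $i$, then $a_i'=\tau$, and it also produces $\langle i,\tau,\gamma,a_i\rangle$.
- If it pops $\gamma$ from stack $i$, then it also consumes $\langle i,a_i,\gamma,a_i'\rangle$.

Regard a move as an integer vector indexed by tokens, with $+1$ for each token produced and $-1$ for each token consumed. There are $(MT)^{O(1)}$ tokens and moves. With $q_0$ and $q_f$ the initial and final states, put
$$Z=[T,q_f,0,0]-[0,q_0,0,0].$$

*If some multiset of moves sums to $Z$, there is an accepting run.* Add up the coefficients of all snapshots of each given time. This shows that there is exactly one move at each time $1,\dots,T$. Cancellation then forces consecutive moves to agree on the snapshot between them.

Suppose inductively that the moves before time $\tau$ form a run with truthful tokens. Only a pop at time $\tau$ needs checking. The receipt $\langle i,a_i,\gamma,a_i'\rangle$ that it consumes must be produced by some move, necessarily the move at time $a_i$. So the stack is nonempty, and that move pushed its present top symbol. Hence this symbol is $\gamma$, and $a_i'$ correctly identifies what lies beneath it. The induction continues, and the last snapshot shows that the run accepts.

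*The moves of an accepting run sum to $Z$, and can be ordered so that all partial sums have $\ell_1$-norm at most $47\sqrt T+2$.* Every token of the run, other than the first and last snapshots, is produced by one move and consumed by another. Join these two moves by an edge.

The resulting multigraph has maximum degree three. It is planar: place the moves on a line in time order, and draw the edges of one stack above the line and those of the other below it.

We claim that a planar multigraph with $k$ vertices and maximum degree three has an ordering in which at most $47\sqrt k$ edges leave any prefix. Take a Lipton–Tarjan partition. List $A$ recursively, then $B$ recursively, then $C$. A prefix divides at most one of $A$ and $B$, and at most $3|C|$ edges meet $C$. By induction, the number of edges leaving the prefix is at most
$$47\sqrt{2k/3}+3\sqrt{8k}\le47\sqrt k.$$
Apart from the first and last snapshots, the tokens that survive in a partial sum correspond to edges leaving the prefix. This proves the bound on the norm.

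*The algorithm.* Form a directed graph whose nodes are the integer vectors of $\ell_1$-norm at most $47\sqrt T+2$, and whose arcs add one move. It has size $(MT)^{O(\sqrt T)}$. By the two statements above, an accepting run exists exactly when this graph has a path from $0$ to $Z$. □

**Theorem 4.** *Monotone PushPush can be solved in time $\min\{2^h,N^{O(\sqrt w)}\}\cdot N^{O(1)}$. In particular, it can be solved in time $2^{O(N^{1/3}\log^{2/3}N)}$, and in time $2^{O(\sqrt w\log w)}$ on $w\times w$ boards.*

**Proof:** Lemma 8 gives the first term of the minimum, and Lemmas 7, 10 and 11 give the second. The bound for square boards is immediate.

If $h\le N^{1/3}\log^{2/3}N$, use the first algorithm. Otherwise $w\le N^{2/3}/\log^{2/3}N$, so $\sqrt w\log N\le N^{1/3}\log^{2/3}N$, and we use the second. □

## 8 Summary

Table 1 lists the results. Every row concerns the 2D path problem with movable unit blocks pushed one at a time.

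| Robot's steps | Sliding | Complexity |
|---|---|---|
| four directions | min | PSPACE-complete [DL25, MIT25] |
| four directions | max | NP-hard [DDO00a], PSPACE-complete [DHH04] |
| four directions, no revisits | min or max | NP-complete [DH01] |
| **three directions** | **max** | **NP-complete; time $2^{O(N^{1/3}\log^{2/3}N)}$; not $2^{o(N^{1/3})}$ under ETH** |
| three directions | min | P (Lemma 8; cf. [DO92]) |
| two perpendicular directions | max | P (Lemma 8) |

*Table 1: Block pushing with restricted robot motion. The boldface row is the contribution of this paper.*

Two questions remain. The exponents in Theorems 2 and 4 differ by logarithmic factors, and we do not know whether time $2^{O(N^{1/3})}$ is possible. Also, our robot alternates between upward and downward motion many times. Is Monotone PushPush fixed-parameter tractable in the number of these alternations?
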